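\documentclass[11pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\lct}{lct}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ini}{in}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\renewcommand{\labelenumi}{\roman{enumi})}

\title{The algebraic density of the nodes determines the rank threshold of multivariate Vandermonde matrices up to a logarithmic factor}
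\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a Vandermonde matrix with arbitrary distinct nodes in $\C^d$ and exponents below $N$ in each variable has full row rank.
A necessary condition of Nyquist type is $N\ge D$, where the algebraic density $D$ compares the number of nodes on each subvariety with the growth of its Hilbert function.
We prove that $N\ge 181\,D\log_2(2d)$ is sufficient.
In every dimension, we also construct nodes on the torus whose exact threshold is $D\,(1+\frac12+\dots+\frac1d)$.
The worst case oversampling factor is therefore of order $\log d$.
Nodes on the torus with separation $q$ satisfy $D\le 4/(\pi q)$, so the known logarithmic separation condition for full rank is, up to its constant, a special case.
\end{abstract}

\section{Introduction}

Prony's method and the related subspace methods recover a finitely supported measure from its moments, provided that the Vandermonde matrix of the support has full row rank.
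Equivalently, all data at the nodes must be attainable by a polynomial of the given degree.
In one variable, this holds as soon as there are as many monomials as nodes.
In $d$ variables, the required degree depends on the position of the nodes.

For nodes on the torus with separation $q$, a degree of order $q^{-1}\log d$ in each variable suffices by Kunis, M\"oller, Peter and von der Ohe \cite{KuMoPeOh}.
Kunis, Nagel and Strotmann \cite{KuNaSt} bound the smallest singular value in this regime, and other geometric hypotheses are treated in \cite{Li,FrYo,DiBa}.
Separation is far from necessary for full rank, however.
What is necessary is a counting condition: no curve, surface or other subvariety may carry more nodes than there are independent polynomials on it.
Such obstructions are familiar from interpolation estimates with dimension dependent constants, see e.g.\ \cite{ChPh,FiNa}.
If the nodes form a finite subgroup of the torus, the question whether counting is also sufficient is an instance of the subspace flatness problem of Kannan and Lov\'asz \cite{KaLo}.
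There, a logarithmic factor was recently shown to suffice, see Wang and Xue \cite{WaXu}, who also point to a proof by Song and Zhang.

Our main result, Theorem~\ref{thm:main}, says that the counting condition is sufficient for \emph{every} finite subset of $\C^d$ once the degree is multiplied by $O(\log d)$.
No separation, group structure or general position is assumed, and the factor does not depend on the number of nodes.
By Theorem~\ref{thm:sharp}, the logarithm cannot be avoided.
Section~\ref{sec:further} treats separated nodes, solutions of polynomial systems and the total degree.
All results concern the rank.
They give no bound on singular values, and they do not decide whether the logarithm is needed in the separation condition of \cite{KuMoPeOh,KuNaSt}.

The proof follows the strategy of Angehrn and Siu \cite{AnSi}, see also \cite{Ko}, who shrink the singular set of a weight by at least one dimension per step.
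Moving a point to general position and passing to the limit is also their idea.
We halve the dimension in each step by minimizing an exponential sum of vanishing orders.
Functionals of this kind come from the OpenAI preprint on Fujita's conjecture, as presented and adapted to lattices in \cite{WaXu}, where the lattice problem is reduced to a single point of an algebraic torus.
The additional difficulty here is that arbitrarily many nodes compete for the same polynomials, each with its own singular set.
Lemmata~\ref{la:center} and~\ref{la:step} deal with this.

\section{Preliminaries and previous results}

Let $\Omega\subset\C^d$ be a finite nonempty set of nodes and consider
\[
 \bA_N(\Omega):=\big(z^\nu\big)_{z\in\Omega,\ \nu\in\{0,\dots,N-1\}^d}.
\]
The \emph{rank threshold} $N(\Omega)$ is the least $N$ for which the rows of this matrix are linearly independent.
For real $r\ge0$, let $\Pi_r$ be the space of polynomials of degree at most $r$ in each variable.
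An algebraic set $Y\subset\C^d$ has the Hilbert function $h_Y(r):=\dim\Pi_r|_Y$.
If $Y$ has pure dimension $k$, we put
\[
 \vol(Y):=\lim_{r\to\infty}\frac{h_Y(r)}{r^k}=\sum_{I\subset\{1,\dots,d\},\ \#I=k}\deg_I(Y),
\]
where $\deg_I(Y)$ is the number of points of $Y$ with prescribed generic coordinates $z_i$, $i\in I$.
The integer $k!\vol(Y)$ is the degree of $Y$ in the Segre embedding $z\mapsto(z^\nu)_{\nu\in\{0,1\}^d}$.
For $1\le\ell\le d$, define
\[
 D_\ell(\Omega):=\max\bigg\{\Big(\frac{\#(\Omega\cap Z)}{\vol(Z)}\Big)^{1/\dim Z}:
 Z\subset\C^d\text{ irreducible subvariety},\ \dim Z\ge\ell\bigg\}.
\]
We call $D(\Omega):=D_1(\Omega)$ the \emph{algebraic density}.
Note that $D_1\ge\dots\ge D_d=(\#\Omega)^{1/d}\ge1$.
The necessary condition rests on an upper bound for the Hilbert function, and our sufficient condition will need a lower one.
Both are variants of estimates by Chardin \cite{Ch} and Sombra \cite{So}.

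\begin{thm}\label{thm:basic}
The following statements hold.
\begin{enumerate}
\item An irreducible variety $Z$ of dimension $k$ has $h_Z(N-1)\le\vol(Z)N^k$ for all integers $N\ge1$. In particular, $N(\Omega)\ge D(\Omega)$.
\item Let $Y$ have pure dimension $k$, let $\delta$ be an integer with $1\le\delta\le k!\vol(Y)$, and let $r\ge\delta$. Then $h_Y(r)\ge\delta\,(r-\delta)^k/k!$.
\item If $\Omega$ is a product of $d$ sets with $K$ elements each, then $N(\Omega)=D(\Omega)=K$.
\end{enumerate}
\end{thm}

\begin{proof}
For i), take the closure of $Z$ in $(\PP^1)^d$. We show
\[
 h^0\big(Z,\mathcal O(n_1,\dots,n_d)\big)\le\sum_{\#I=k}\deg_I(Z)\prod_{i\in I}(n_i+1),\qquad n_1,\dots,n_d\ge0,
\]
by induction on $k$ and $\sum_i n_i$.
If one of these is zero, the left side is one.
Otherwise pick $i$ with $n_i\ge1$.
A generic hyperplane $z_i=c$ meets $Z$ in a reduced, possibly empty, scheme.
Its components $Z'$ have dimension $k-1$, and $\sum_{Z'}\deg_J(Z')$ equals $\deg_{J\cup\{i\}}(Z)$ for $i\notin J$ and zero for $i\in J$.
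Lowering $n_i$ by one decreases the left side by at most $\sum_{Z'}h^0(Z',\mathcal O(n_1,\dots,n_d))$, which by induction is at most the decrease of the right side.
This proves the first claim.
The second follows since full row rank forces $\#(\Omega\cap Z)\le h_Z(N-1)$.

For ii), choose generic $u_0,\dots,u_k\in\Pi_1$.
A generic fibre of $(u_1,\dots,u_k)$ on $Y$ has $k!\vol(Y)$ points, and $u_0$ separates them.
Hence the products $u_0^{\alpha_0}\cdots u_k^{\alpha_k}$ with $\alpha_0<\delta$ are independent on $Y$, and it remains to count those with $\alpha_1+\dots+\alpha_k\le\lfloor r\rfloor-\delta+1$.
In iii), $\bA_K$ is a Kronecker product of invertible matrices, so $K=D_d\le D\le N(\Omega)\le K$.
\end{proof}

Table~\ref{tab:comparison} lists sufficient conditions.
In its third row, full rank means that $\{0,\dots,N-1\}^d$ meets every coset of the lattice annihilating $\Omega$, and the parameter of Kannan and Lov\'asz is the maximum defining $D$, restricted to subtori.

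\begin{table}[ht]
\centering
\begin{tabular}{l||l|l}
 & nodes & full row rank\\
\hline\hline
\cite{KuMoPeOh} & on the torus, separation $q$ & if $q(N-1)\ge3+2\log d$\\
\hline
\cite{KuNaSt} & on the torus, separation $q$ & stably, if $q(N-1)\ge(8\log d+14)/\pi$\\
\hline
from \cite{WaXu} & finite subgroup of the torus & if $N>(\e\log d+O(1))\,D$\\
\hline
Theorem~\ref{thm:main} & arbitrary in $\C^d$ & if $N\ge181\,D\log_2(2d)$\\
\hline
Theorem~\ref{thm:sharp} & an example on the torus & iff $N\ge(1+\frac12+\dots+\frac1d)\,D$
\end{tabular}
\caption{Conditions under which $\bA_N(\Omega)$ has independent rows.}
\label{tab:comparison}
\end{table}

\section{Main result via singular weights}\label{sec:main}

We look for a plurisubharmonic function $\varphi$ of slow growth such that $\e^{-2\varphi}$ is integrable near exactly one node.
An $L^2$ estimate then yields a polynomial that vanishes at all the other nodes but not at this one.
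Integrability is tested with quasi-monomial valuations.

\begin{definition}\label{def:weight}
A \emph{weight} of degree at most $T$ is a function
\[
 \varphi=\max_i\sum_j p_{ij}\log|f_j|
\]
on $\C^d$, built from finitely many polynomials $0\ne f_j\in\Pi_{n_j}$ and finitely many numbers $p_{ij}\ge0$ with $\sum_jp_{ij}n_j\le T$ for each $i$.
Sums and positive multiples of weights are weights.
We write $\lct_z(\varphi)$ for the supremum of all $c>0$ such that $\e^{-2c\varphi}$ is integrable near $z$.

A \emph{valuation} $v$ is given by a birational morphism $\pi\colon X\to\C^d$ with $X$ smooth, algebraic local coordinates $y_1,\dots,y_d$ centered at a point of $X$, and a vector $\gamma\in[0,\infty)^d$.
The value $v(f)$ is the minimum of $\gamma\cdot\alpha$ over the monomials $y^\alpha$ in the Taylor series of $f\circ\pi$, and $v(0)=\infty$.
Applying the same rule to the Jacobian of $\pi$, we put
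\[
 a(v):=\sum_i\gamma_i+v(\det D\pi),\qquad
 v(\varphi):=\min_i\sum_jp_{ij}v(f_j),\qquad
 a_\varphi(v):=a(v)-v(\varphi).
\]
The \emph{stratum} of $v$ is the irreducible subvariety $E\subset X$ on which, locally, the $y_i$ with $\gamma_i>0$ vanish.
The \emph{center} $Z(v)$ is the Zariski closure of $\pi(E)$, and $\cV_z$ is the set of valuations with $z\in Z(v)$.
The \emph{trivial} valuation has $\gamma=0$ and center $\C^d$.
\end{definition}

A polynomial has $v(f)>0$ exactly if it vanishes on $Z(v)$.
Neither $v$ nor $a(v)$ changes if the base point is moved to a general point of $E$ or the coordinates with $\gamma_i=0$ are replaced.
We use three standard facts.

\begin{lemma}[\cite{JoMu,DeKo,Ho}]\label{la:facts}
Let $\varphi$ be a weight and $z\in\C^d$.
\begin{enumerate}
\item The number $\lct_z(\varphi)$ is the minimum of $a(v)/v(\varphi)$ over the nontrivial $v\in\cV_z$. Moreover, $v(f)\le dr\,a(v)$ for $0\ne f\in\Pi_r$.
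\item If $z_i\to z$, and if weights $\varphi_i$ are locally uniformly bounded above and converge to $\varphi$ almost everywhere, then $\lct_z(\varphi)\le\liminf_i\lct_{z_i}(\varphi_i)$.
\item If $\lct_z(\varphi)>1$, there is an entire function $f$ with $f(z)=1$ and
$\int_{\C^d}|f(\zeta)|^2\e^{-2\varphi(\zeta)}(1+|\zeta|^2)^{-3d}\dd\zeta<\infty$.
\end{enumerate}
\end{lemma}

For i), one computes the integral on a log resolution of $\prod_jf_j$.
Every valuation can be replaced by one that is monomial on this resolution, has the same values $v(f_j)$, no smaller center and no larger $a(v)$, see \cite[Sections~3--5]{JoMu}.
The bound on $v(f)$ is the inequality $\lct_z(\log|f|)\ge1/\operatorname{ord}_zf$.
The convergence in ii) implies convergence in $L^1_{\mathrm{loc}}$, so ii) is \cite[Theorem~0.2]{DeKo} applied to translates.
Statement iii) is \cite[Theorem~4.4.4]{Ho}.

\begin{definition}
A weight $\varphi$ is \emph{$k$-isolating} for $\Omega$ if the set $S:=\{s\in\Omega:\lct_s(\varphi)\ge1\}$ is nonempty and every $s\in S$ has a valuation $v\in\cV_s$ with $a_\varphi(v)=0$ and $\dim Z(v)\le k$.
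\end{definition}

The trivial valuation shows that $\varphi=0$ is $k$-isolating for $k\ge d$. The goal is to reach $k=0$.

\begin{lemma}\label{la:poly}
If there is a $0$-isolating weight of degree less than $T$, then some polynomial in $\Pi_T$ is nonzero at exactly one node.
\end{lemma}

\begin{proof}
Fix $x\in S$ and a polynomial $g$ that vanishes at all nodes except $x$.
Adding a small multiple of $\log|g|$ to the weight leaves $\lct_x$ unchanged and makes $\lct_s<1$ at all other nodes.
After multiplication by a number slightly below one, we have a weight $\varphi$ of degree at most $T'<T$ with $\lct_x(\varphi)>1>\lct_s(\varphi)$ for $s\in\Omega\setminus\{x\}$.

By a translation, we may assume that no node has a zero coordinate.
Then $\sigma(z):=(z_1^r,\dots,z_d^r)$, $r\in\N$, is locally invertible over the nodes.
Apply Lemma~\ref{la:facts}~iii) to $\varphi\circ\sigma$ at a preimage of $x$.
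The resulting function $f$ vanishes at all preimages of the other nodes.
Since $\e^{2\varphi\circ\sigma}\le C\prod_i(1+|z_i|^2)^{rT'}$, orthogonality of the monomials gives $f\in\Pi_{rT'+3d}$.
Write $f=\sum_\alpha z^\alpha\,(f_\alpha\circ\sigma)$ with $\alpha\in\{0,\dots,r-1\}^d$.
Each summand is a linear combination of rotations of $f$ by $r$-th roots of unity.
Thus every $f_\alpha$ vanishes on $\Omega\setminus\{x\}$, while some $f_\alpha(x)$ is nonzero.
Finally, $f_\alpha\in\Pi_{T'+3d/r}\subset\Pi_T$ for large $r$.
\end{proof}

We turn to the step that halves $k$.
Up to Lemma~\ref{la:step}, fix $1\le\ell\le d$ and a $(2\ell-1)$-isolating weight $\varphi_0$ with its set $S$.
With parameters $0<\varepsilon<1$ and $m>0$ to be chosen in Lemma~\ref{la:scale}, put
\[
 \varphi:=(1-\varepsilon)\varphi_0,\qquad \tau:=180\,D_\ell(\Omega),\qquad n:=\tau m.
\]
As $\lct_s(\varphi)>1$ on $S$, Lemma~\ref{la:facts} provides $c>0$ and a neighborhood $U$ of $S$ with
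\begin{equation}\label{eq:klt}
 a_\varphi(v)\ge c\,a(v)\qquad\text{whenever $Z(v)$ meets $U$.}
\end{equation}

\begin{definition}
A \emph{configuration} is a tuple $\bv=(v_s)_{s\in S}$ of valuations whose centers meet $U$. It is \emph{admissible} if $v_s\in\cV_s$ for all $s$. We set
\[
 w_s(f):=v_s(f)-m\,a_\varphi(v_s),\qquad w(f):=\min_{s\in S}w_s(f),\qquad
 G_r^\lambda:=\frac{\{f\in\Pi_r:w(f)\ge\lambda\}}{\{f\in\Pi_r:w(f)>\lambda\}}
\]
and define the \emph{energy} $\cE$ by
\[
 P(r):=\sum_{\lambda\in\R}\e^{-\lambda}\dim G_r^\lambda,\qquad
 \cE(m,\bv):=\int_0^1\e^{-8\ell u}P(un)\dd u.
\]
Let $F(m)$ be the infimum of $\cE(m,\bv)$ over the admissible configurations. A \emph{minimizer} is an admissible configuration that attains it.
\end{definition}

The sets $\{w\ge\lambda\}$ are ideals.
A basis $(f_j)$ of $\Pi_r$ is \emph{adapted} if each space $\Pi_r\cap\{w\ge\lambda\}$ is spanned by a part of it.
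We have
\begin{equation}\label{eq:P}
 P(r)=\int_\R\e^{-\lambda}\codim_{\Pi_r}\big(\Pi_r\cap\{w>\lambda\}\big)\dd\lambda\le\sum_j\e^{-w(f_j)}
\end{equation}
for every basis, with equality for adapted ones.
In particular, $P(r)$ is nondecreasing in $r$ and nonincreasing in $w$.
Also, $w\ge w(1)$ and
\begin{equation}\label{eq:Plower}
 P(r)\ge\e^{-w(1)}=\max_{s\in S}\e^{m\,a_\varphi(v_s)}\ge1.
\end{equation}
The next lemma encodes prescribed vanishing orders in a single weight.

\begin{lemma}\label{la:dual}
Let $(f_j)$ be a basis of $\Pi_n$ and let $\lambda_j$ be real numbers with $\max_j\lambda_j>0$. Then
\begin{equation}\label{eq:psi}
 \psi:=\frac1m\max\Big\{\sum_jp_j\log|f_j|:\ p_j\ge0,\ \sum_jp_j=1,\ \sum_jp_j\lambda_j\ge0\Big\}
\end{equation}
is a weight of degree at most $\tau$.
A nontrivial valuation $v$ whose center meets $U$ satisfies $a_{\varphi+\psi}(v)\le0$ if and only if some positive multiple $v'$ of $v$ satisfies
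\begin{equation}\label{eq:orders}
 v'(f_j)-m\,a_\varphi(v')\ge\lambda_j\qquad\text{for all }j.
\end{equation}
The equivalence also holds with strict inequalities on both sides.
\end{lemma}

\begin{proof}
The maximum in \eqref{eq:psi} may be taken over the vertices of a polytope, so $\psi$ is a weight of degree at most $n/m$.
Linear programming duality gives
\[
 m\,v(\psi)=\max_{t\ge0}\,\min_j\big(v(f_j)-t\lambda_j\big).
\]
Hence $v(\psi)\ge a_\varphi(v)$ means that $v(f_j)-m\,a_\varphi(v)\ge t\lambda_j$ for some $t\ge0$ and all $j$, and likewise for strict inequalities.
Here $t=0$ is impossible: $a_\varphi(v)>0$ by \eqref{eq:klt}, and $\min_jv(f_j)=0$ because $1\in\Pi_n$.
Take $v'=v/t$.
\end{proof}

\begin{lemma}\label{la:compact}
Let $\bv^{(i)}$ be configurations with $v_s^{(i)}\in\cV_{z_{s,i}}$, where $z_{s,i}\to s$ for each $s\in S$, and assume that their energies are bounded.
Then some admissible $\bv$ has $\cE(m,\bv)\le\liminf_i\cE(m,\bv^{(i)})$.
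In particular, minimizers exist.
\end{lemma}

\begin{proof}
We may assume that the energies converge.
Choose bases $(f_j^{(i)})$ of $\Pi_n$ that are adapted to $w^{(i)}$ and orthonormal for a fixed inner product, and let $\lambda_j^{(i)}:=w^{(i)}(f_j^{(i)})$.
By \eqref{eq:Plower}, the numbers $a_\varphi(v_s^{(i)})$ are bounded.
So the $\lambda_j^{(i)}$ are bounded below, and they are bounded above by \eqref{eq:klt} and Lemma~\ref{la:facts}~i).
Along a subsequence, we obtain a limit basis $(f_j)$ and limits $\lambda_j$.

We claim that each $s\in S$ has a valuation $v_s\in\cV_s$ satisfying \eqref{eq:orders}.
If all $\lambda_j\le0$, the trivial one does.
Otherwise, for large $i$ we have $\max_j\lambda_j^{(i)}>0$, so the $v_s^{(i)}$ are nontrivial and the weights $\psi^{(i)}$ from \eqref{eq:psi} are defined.
Lemma~\ref{la:dual} gives $\lct_{z_{s,i}}(\varphi+\psi^{(i)})\le1$.
The polytopes in \eqref{eq:psi} converge because $\max_j\lambda_j>0$, so $\psi^{(i)}\to\psi$ off the zeros of $\prod_jf_j$.
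Lemma~\ref{la:facts}~ii) yields $\lct_s(\varphi+\psi)\le1$, and the claim follows from Lemma~\ref{la:facts}~i) and Lemma~\ref{la:dual}.

For this configuration, $\{w>\lambda\}$ contains the span of the $f_j$ with $\lambda_j>\lambda$.
Unless $\lambda$ is one of the $\lambda_j$, this span is the limit of the spaces $\Pi_n\cap\{w^{(i)}>\lambda\}$.
The dimension of the intersection with $\Pi_r$ can only increase in the limit, so \eqref{eq:P} and Fatou's lemma give the assertion.
\end{proof}

For a suitable scale $m$, the highest degrees carry only a limited part of the energy. This is where the bound $2\ell-1$ on the previous centers is used.

\begin{lemma}\label{la:scale}
Let $m_0>0$. For all sufficiently small $\varepsilon$, there is $m\ge m_0$ with $n\notin\N$ such that every minimizer satisfies
\begin{equation}\label{eq:tail}
 \int_{7/8}^1\e^{-8\ell u}P(un)\dd u\le0.29\,F(m).
\end{equation}
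\end{lemma}

\begin{proof}
Since $a_\varphi(v_s)\ge0$, lowering $m$ does not decrease $w$. Hence $F$ is nondecreasing.
By \eqref{eq:Plower}, $F\ge F_0:=\int_0^1\e^{-8\ell u}\dd u$.
Choose $\tilde v_s\in\cV_s$ with $a_{\varphi_0}(\tilde v_s)=0$ and centers of dimension at most $2\ell-1$, and let $Y$ be the union of these centers.
Put $\kappa:=2\ell-0.97$.
As $\kappa>\dim Y$, there is $m_1>m_0$, independent of $\varepsilon$, with $h_Y(\tau m_1)<(m_1/m_0)^\kappa$.

Consider $v_s=\varepsilon^{-1/2}\tilde v_s$ at the scale $m_1$ and let $\varepsilon\to0$.
Then $a_\varphi(v_s)=\varepsilon^{1/2}a(\tilde v_s)\to0$.
Thus $w\ge-o(1)$ on all polynomials, and $w\to\infty$ uniformly on those that vanish on $Y$.
By \eqref{eq:P}, $F(m_1)\le F_0\,h_Y(\tau m_1)+o(1)$, and so $F(m_1)<(m_1/m_0)^\kappa F(m_0)$ for small $\varepsilon$.
Since $\log F$ is monotone, the set of $m\in(m_0,m_1)$ at which $F'(m)$ exists and $mF'(m)\le\kappa F(m)$ has positive measure.
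Fix such an $m$ with $\tau m\notin\N$.

Let $P$ belong to a minimizer at this scale. Using the same configuration at the scale $\theta m$, $0<\theta\le1$, we get
\[
 F(\theta m)\le\int_0^1\e^{-8\ell u}P(\theta un)\dd u\le\frac1\theta\int_0^1\e^{-8\ell u/\theta}P(un)\dd u,
\]
with equality for $\theta=1$. Comparing left derivatives at $\theta=1$ gives
\[
 \int_0^1(8\ell u-1)\,\e^{-8\ell u}P(un)\dd u\le mF'(m)\le\kappa F(m).
\]
The left side of \eqref{eq:tail} is therefore at most $\frac{\kappa+1}{7\ell}F(m)\le\frac{2.03}{7}F(m)$.
\end{proof}

The density enters through the following count. Let
\[
 \beta(k):=\binom{\lceil3mk\rceil+k-1}{k}
\]
be the number of monomials in $k$ variables of total degree less than $\lceil3mk\rceil$.

\begin{lemma}\label{la:count}
There is $m_0$, depending only on $\Omega$ and $\ell$, with the following property for $m\ge m_0$.
If $\emptyset\ne R\subset\Omega$, if $Z_s\ni s$ is an irreducible variety of dimension $k_s\ge\ell$ for each $s\in R$, and if $Y=\bigcup_{s\in R}Z_s$, then
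\[
 h_Y(n/8)\ge\e^{\ell+1}\sum_{s\in R}\beta(k_s).
\]
\end{lemma}

\begin{proof}
Let $k:=\max_sk_s$, and let $t$ be the number of $s\in R$ with $k_s=k$.
The union $Y'$ of the corresponding $Z_s$ contains at least $t$ nodes, so $\vol(Y')\ge tD_\ell^{-k}$.
Apply Theorem~\ref{thm:basic}~ii) to $Y'$ with $\delta=\lceil k!\,tD_\ell^{-k}\rceil\le d!\,\#\Omega$.
Together with $k!\ge\e\,(k/\e)^k$, this gives
\[
 h_Y(n/8)\ge(1-o(1))\,t\,(22.5\,m)^k,\qquad
 \sum_{s\in R}\beta(k_s)\le(1+o(1))\,t\,\e^{-1}(3\e m)^k
\]
as $m\to\infty$, uniformly in $R$ and the $Z_s$.
The claim follows from $22.5>3\e^2$ and $k\ge\ell$.
\end{proof}

From now on, $m_0$ is taken from Lemma~\ref{la:count}, and $\varepsilon$ and $m$ from Lemma~\ref{la:scale}.
We also take $\varepsilon$ so small that $\lct_s(\varphi)<1$ for $s\in\Omega\setminus S$.

\begin{lemma}\label{la:center}
For every minimizer, there is $s\in S$ such that $\dim Z(v_s)<\ell$ and $w_s(f)=w(f)$ for some $0\ne f\in\Pi_n$.
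\end{lemma}

\begin{proof}
Let $R$ be the set of all $s\in S$ with $w_s(f)=w(f)$ for some $0\ne f\in\Pi_n$.
Assume that $Z_s:=Z(v_s)$ has dimension $k_s\ge\ell$ for every $s\in R$.
We lower the energy by letting each $v_s$, $s\in R$, also reward vanishing at a general point of $Z_s$.

\emph{Initial forms.}
Fix $r\le n$ and $\lambda$ with $G_r^\lambda\ne0$. Only finitely many different spaces occur in this way.
For $s\in R$ and a polynomial $f$ with $w(f)\ge\lambda$, expand $f\circ\pi$ in those coordinates $y_i$ of $v_s$ that have $\gamma_i>0$.
Let $\ini_s(f)$ be the list of coefficients of the monomials with $\gamma\cdot\alpha=\lambda+m\,a_\varphi(v_s)$.
Its entries are rational functions on the stratum $E_s$ of $v_s$.
It is zero if $w(f)>\lambda$, and $\ini_s(pf)=p|_{Z_s}\cdot\ini_s(f)$ for every polynomial $p$.
Let $\rho_s$ be the dimension of the span of $\ini_s(G_r^\lambda)$ over the function field $\C(Z_s)$.
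We claim that
\begin{equation}\label{eq:rank}
 \sum_{s\in R}\rho_s\,\beta(k_s)\le\e^{-\ell-1}\dim G_{r+n/8}^\lambda.
\end{equation}
Choose $g_j\in\Pi_r\cap\{w\ge\lambda\}$, $1\le j\le\max_s\rho_s$, generically.
Then $\ini_s(g_1),\dots,\ini_s(g_{\rho_s})$ are independent over $\C(Z_s)$ for each $s\in R$.
Let $Y_j$ be the union of the $Z_s$ with $\rho_s\ge j$, and let $W_j\subset\Pi_{n/8}$ be a complement of the polynomials that vanish on $Y_j$.
The map
\[
 \bigoplus_jW_j\to G_{r+n/8}^\lambda,\qquad(p_j)\mapsto\sum_jp_jg_j,
\]
is injective.
Indeed, if $j$ is the largest index with $p_j\ne0$, then $p_j$ is not identically zero on some $Z_s$ with $\rho_s\ge j$, and so $\ini_s$ of the sum is nonzero.
Thus $\dim G_{r+n/8}^\lambda\ge\sum_jh_{Y_j}(n/8)$, and Lemma~\ref{la:count} gives \eqref{eq:rank}.

\emph{Perturbation.}
For $s\in R$, pick $k_s$ of the coordinates $z_1,\dots,z_d$ that are algebraically independent on $Z_s$, and a general point $\xi_s\in E_s$.
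Subtract their values at $\pi(\xi_s)$ and call the resulting functions $x_1,\dots,x_{k_s}$.
They are local coordinates on $Z_s$ at the smooth point $\pi(\xi_s)$.
Their pullbacks, together with the $y_i$ that have $\gamma_i>0$, extend to local coordinates at $\xi_s$.
For $\eta>0$, let $v_s'$ be the valuation that keeps the numbers $\gamma_i>0$ and assigns $\eta/k_s$ to each $x_i$ and zero to the remaining coordinates.
Its center contains $\pi(\xi_s)$, and $v_s'\ge v_s$.
As $\xi_s$ is general, the initial form of the Jacobian does not vanish there, so both valuations agree on the Jacobian. Hence
\[
 a_\varphi(v_s')\le a_\varphi(v_s)+\eta.
\]
For $s\notin R$, put $v_s'=v_s$. Then $w'\ge w-m\eta$.

Express $\ini_s(f)$, $f\in G_r^\lambda$, in the basis $\ini_s(g_1),\dots,\ini_s(g_{\rho_s})$.
The coefficients are rational functions on $Z_s$ that depend linearly on $f$.
They are regular at $\pi(\xi_s)$, and the basis is regular at $\xi_s$, again because $\xi_s$ is general.
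Let $K_r^\lambda\subset G_r^\lambda$ be the subspace on which, for every $s\in R$, these coefficients vanish at $\pi(\xi_s)$ to order at least $\lceil3mk_s\rceil$.
Its codimension is at most the left side of \eqref{eq:rank}.

Let $0\ne f\in\Pi_r$ represent an element of $K_r^\lambda$, and let $s\in R$.
The monomials of $f\circ\pi$ with $\gamma\cdot\alpha=\lambda+m\,a_\varphi(v_s)$ have degree at least $3mk_s$ in the $x_i$, so they gain at least $3m\eta$.
All other monomials exceed this level by a fixed gap, since the numbers $\gamma\cdot\alpha$ form a discrete set.
For $s\notin R$, we have $w_s(f)>\lambda$, again with a fixed gap.
Consequently, $w'(f)\ge\lambda+2m\eta$ for all $\eta\le\eta_0$, where $\eta_0>0$ does not depend on the points $\xi_s$.

\emph{Energy.}
Put $B(r):=\sum_\lambda\e^{-\lambda}\codim K_r^\lambda$.
Extend bases of the $K_r^\lambda$ to bases of the $G_r^\lambda$ and lift them to a basis of $\Pi_r$.
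By \eqref{eq:P}, the function $\widetilde P$ that belongs to $\bv'$ satisfies
\[
 \widetilde P(r)\le\e^{-2m\eta}\big(P(r)-B(r)\big)+\e^{m\eta}B(r).
\]
We use $B(r)\le\e^{-\ell-1}P(r+n/8)$ for $r\le7n/8$, which follows from \eqref{eq:rank}, and $B(r)\le P(r)$ for larger $r$.
With \eqref{eq:tail}, we obtain
\[
 \int_0^1\e^{-8\ell u}B(un)\dd u\le\big(\e^{-\ell-1}\e^{\ell}+0.29\big)F(m)\le0.66\,F(m).
\]
Therefore
\[
 \cE(m,\bv')\le\big(0.34\,\e^{-2m\eta}+0.66\,\e^{m\eta}\big)F(m).
\]
Fix $\eta\le\eta_0$ so small that the factor on the right is below one.
The images of general points of $E_s$ are dense in $Z_s$ in the Euclidean topology, so we may let $\pi(\xi_s)\to s$ for all $s\in R$.
Lemma~\ref{la:compact} then produces an admissible configuration with energy below $F(m)$, a contradiction.
\end{proof}

\begin{lemma}\label{la:step}
Let $1\le\ell\le d$. If there is a $(2\ell-1)$-isolating weight of degree less than $T$, then there is an $(\ell-1)$-isolating weight of degree less than $T+180\,D_\ell(\Omega)$.
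\end{lemma}

\begin{proof}
Take a minimizer $\bv$, an adapted basis $(f_j)$ of $\Pi_n$, and $\lambda_j:=w(f_j)$.
If all $\lambda_j\le0$, the configuration of trivial valuations would also be a minimizer, contrary to Lemma~\ref{la:center}.
So $\max_j\lambda_j>0$, all $v_s$ are nontrivial, and \eqref{eq:psi} defines a weight $\psi$.
The weight $\varphi_1:=\varphi+\psi$ has degree less than $T+\tau$, and $a_{\varphi_1}(v_s)\le0$ for all $s\in S$ by Lemma~\ref{la:dual}.

We claim that some $x\in S$ has the following property:
\begin{equation}\label{eq:good}
 \text{every nontrivial $v\in\cV_x$ with $a_{\varphi_1}(v)\le0$ has $a_{\varphi_1}(v)=0$ and $\dim Z(v)<\ell$.}
\end{equation}
Otherwise, Lemma~\ref{la:dual} gives for each $s\in S$ a valuation $v_s'\in\cV_s$ satisfying \eqref{eq:orders}, such that either all these inequalities are strict or $\dim Z(v_s')\ge\ell$.
Since the basis is adapted, $w_s'\ge w$ on $\Pi_n\setminus\{0\}$, strictly so in the first case.
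Hence $\bv'$ is a minimizer.
As $n\notin\N$, we have $\Pi_r=\Pi_n$ for $r$ slightly below $n$, so equality of the energies and \eqref{eq:P} force $w'=w$ on $\Pi_n$.
Now each $s$ has either $w_s'>w'$ on $\Pi_n\setminus\{0\}$ or $\dim Z(v_s')\ge\ell$.
This contradicts Lemma~\ref{la:center} and proves the claim.

Choose a polynomial $g$ with $g(x)\ne0$ that vanishes on all centers $Z(v_s)$ not containing $x$, and let $\varphi_2:=\varphi_1+\delta\log|g|$.
For small $\delta>0$, the degree is still less than $T+\tau$.
By \eqref{eq:good}, $\lct_x(\varphi_2)\ge1$.
Nodes outside $S$ have $\lct_s(\varphi_2)\le\lct_s(\varphi)<1$, and nodes in $S$ with $x\notin Z(v_s)$ have $a_{\varphi_2}(v_s)<0$.
So every node with $\lct_s(\varphi_2)\ge1$ lies in $S$ and has $v_s\in\cV_x$.
For such a node $v_s(g)=0$, and \eqref{eq:good} gives $a_{\varphi_2}(v_s)=0$ and $\dim Z(v_s)\le\ell-1$.
\end{proof}

\begin{thm}\label{thm:main}
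Every finite nonempty set $\Omega\subset\C^d$ satisfies
\[
 D(\Omega)\le N(\Omega)\le1+180\sum_{j=0}^{\lfloor\log_2d\rfloor}D_{2^j}(\Omega)\le181\,D(\Omega)\log_2(2d).
\]
\end{thm}

\begin{proof}
The first inequality is Theorem~\ref{thm:basic}~i), and the last follows from $1\le D_\ell\le D$.
Let $J:=\lfloor\log_2d\rfloor$ and $T:=180\sum_{j=0}^JD_{2^j}(\Omega)$.
The zero weight is $(2^{J+1}-1)$-isolating.
Applying Lemma~\ref{la:step} with $\ell=2^J,2^{J-1},\dots,1$, we find for every $T'>T$ a $0$-isolating weight of degree less than $T'$.
For $T'$ close to $T$ we have $\Pi_{T'}=\Pi_T$, so by Lemma~\ref{la:poly} some polynomial in $\Pi_T$ is nonzero at exactly one node.

The same holds for every nonempty subset of $\Omega$, since its densities are no larger.
No such subset can therefore be the support of a linear relation among the rows of $\bA_{\lfloor T\rfloor+1}(\Omega)$.
\end{proof}

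The lower bound is attained by grids, see Theorem~\ref{thm:basic}~iii).
The upper bound is attained up to an absolute constant.
The example is a complete intersection whose degrees follow the harmonic pattern of the simplex in \cite{KaLo}, and its linear relation is of Cayley--Bacharach type.

\begin{thm}\label{thm:sharp}
Let $K$ be a common multiple of $1,\dots,d$. There is a set $\Omega\subset\C^d$, with roots of unity as coordinates, such that
\[
 D(\Omega)=K\qquad\text{and}\qquad N(\Omega)=K\Big(1+\frac12+\dots+\frac1d\Big).
\]
\end{thm}

\begin{proof}
Let $L:=\sum_{j=1}^dK/j$. Split the $L$-th roots of unity into sets $R_1,\dots,R_d$ with $\#R_j=K/j$, and let
\[
 \Omega:=\bigcup_{\sigma}R_{\sigma(1)}\times\dots\times R_{\sigma(d)},
\]
where $\sigma$ runs over all permutations.
As $\Omega$ is contained in a grid, $N(\Omega)\le L$.
For a node $z$ in the block $\sigma$, put $c_z:=\operatorname{sgn}(\sigma)\,z_1\cdots z_d\ne0$. Then
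\[
 \sum_{z\in\Omega}c_zz^\nu=\det\Big(\sum_{\zeta\in R_j}\zeta^{\nu_i+1}\Big)_{i,j=1}^d.
\]
If $0\le\nu_i\le L-2$ for all $i$, every row of this matrix sums to zero and the determinant vanishes.
Hence $N(\Omega)=L$.

From $\#\Omega=d!\prod_jK/j=K^d$ we get $D\ge K$.
Conversely, $\Omega$ is the common zero set of
\[
 g_j(z):=\prod_{i=1}^d\prod_{\zeta\in R_j}(z_i-\zeta)\in\Pi_{K/j},\qquad j=1,\dots,d.
\]
Let $Z$ be irreducible of dimension $k\ge1$.
Intersect $Z$ with the zero set of some $g_j$ that is not identically zero on it, and continue with each component until only points remain.
By B\'ezout's theorem, cutting with $g_j$ multiplies the Segre degree by at most $K/j$.
The $k$ indices used along any chain of components are distinct, so
\[
 \#(\Omega\cap Z)\le k!\vol(Z)\cdot\frac K1\cdot\frac K2\cdots\frac Kk=K^k\vol(Z).\qedhere
\]
\end{proof}

\section{Further results}\label{sec:further}

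We first relate the density to separation.
For at least two nodes of the form $(\e^{2\pi\mathrm it_1},\dots,\e^{2\pi\mathrm it_d})$, $t\in\R^d/\Z^d$, the separation $q$ is the least distance between two of the vectors $t$ in the periodic maximum norm.

\begin{thm}\label{thm:sep}
Nodes on the torus with separation $q$ have $D(\Omega)\le4/(\pi q)$ in every dimension.
\end{thm}

\begin{proof}
We first show that a closed analytic subset $W$ of the unit polydisc, of pure dimension $k\ge1$ and with $0\in W$, has $2k$-dimensional Euclidean volume at least $\pi^k$.
With $dd^c=\frac{\mathrm i}{2\pi}\partial\bar\partial$, let
\[
 \phi(z):=\sum_{i=1}^d\sum_{j\ge1}\frac{|z_i|^{2j}}{j^2},\qquad
 H(z):=-\sum_{i=1}^d\log(1-|z_i|^2),\qquad
 \omega:=dd^c\phi=\sum_{i=1}^d\frac{\mathrm dA(z_i)}{\pi(1-|z_i|^2)},
\]
where $\mathrm dA$ is the area form.
For $b>0$, the function
\[
 \phi_b(z):=\inf\{\phi(\e^uz)-2bu:\ u>0,\ \e^u\|z\|_\infty<1\}
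\]
is plurisubharmonic by Kiselman's minimum principle \cite[Chapter~I, \S7]{De}.
Since $\frac{\mathrm d}{\mathrm du}\phi(\e^uz)=2H(\e^uz)$, it equals $\phi$ outside the compact set $\{H\le b\}$.
Near the origin it is $b\log|z|^2+O(1)$, because $\phi$ is bounded.
Stokes' theorem and the comparison theorem for Lelong numbers \cite[Chapter~III, \S7]{De} give
\[
 \int_{W\cap\{H\le b\}}\omega^k=\int_{W\cap\{H\le b\}}(dd^c\phi_b)^k\ge b^k.
\]
Integrating against $\e^{-b}\dd b$ yields $\int_W\e^{-H}\omega^k/k!\ge1$.
The integrand is at most $\pi^{-k}$ times the Euclidean volume form of $W$, which proves the volume bound.

Now let $Z$ be irreducible of dimension $k\ge1$, and consider it in the coordinates $t\in(\C/\Z)^d$.
The Euclidean volume of a complex $k$-fold is the sum of the volumes of its coordinate projections, counted with multiplicity.
So the part of $Z$ with $|\operatorname{Im}t_i|<q/2$ for all $i$ has volume at most $q^k\vol(Z)$.
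The open polydiscs of radius $q/2$ around the nodes are disjoint and lie in this region.
Therefore $\#(\Omega\cap Z)\,(\pi q^2/4)^k\le q^k\vol(Z)$.
\end{proof}

Together with Theorem~\ref{thm:main}, this recovers the full rank statement of \cite{KuMoPeOh,KuNaSt} with a larger constant.
The density is also small in situations without any separation.

\begin{thm}\label{thm:systems}
Let $\Omega\subset\C^d$ be a nonempty set of isolated solutions of a system of polynomial equations of total degree at most $K$.
Then $N(\Omega)\le181\,K\log_2(2d)$.
\end{thm}

\begin{proof}
Let $Z$ be irreducible of dimension $k\ge1$, with ordinary degree $\deg Z$.
An irreducible variety of positive dimension through a node is not contained in the solution set.
Cutting as in the proof of Theorem~\ref{thm:sharp} thus gives $\#(\Omega\cap Z)\le K^k\deg Z$.
For a term order that refines the total degree, the exponents of the standard monomials of $Z$ contain $\deg Z$ disjoint translates of $k$-dimensional coordinate orthants.
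The corners of the orthants with direction set $I$ give functions on $Z$ that are independent over $\C[z_i:i\in I]$, so there are at most $\deg_I(Z)$ of them.
Hence $\deg Z\le\vol(Z)$ and $D(\Omega)\le K$, and Theorem~\ref{thm:main} applies.
\end{proof}

The method also determines the interpolation degree in the usual sense, up to the same factor and an additive term $d$.

\begin{thm}\label{thm:total}
Let $\Omega\subset\C^d$ be finite and nonempty. Let $n(\Omega)$ be the least total degree in which all data on $\Omega$ can be interpolated, and let $D^*$ be the maximum of $\big(k!\,\#(\Omega\cap Z)/\deg Z\big)^{1/k}$ over all irreducible varieties $Z$ of dimension $k\ge1$. Then
\[
 D^*-d\le n(\Omega)\le180\,D^*\log_2(2d).
\]
\end{thm}

\begin{proof}
Let $\Pi_r$ now denote the polynomials of total degree at most $r$.
Then $\vol(Z)=\deg Z/k!$, and $D$ becomes $D^*$.
The lower bound follows from $h_Z(n)\le\binom{n+k}{k}\deg Z$, see \cite{Ch}.
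Theorem~\ref{thm:basic}~ii) holds with the same proof, we still have $D_\ell\ge1$, and the spaces are translation invariant with $\Pi_r\Pi_{r'}\subset\Pi_{r+r'}$.
In Lemma~\ref{la:poly}, the growth bound becomes $\e^{2\varphi\circ\sigma}\le C(1+|z|^2)^{rT'}$ and again gives $f\in\Pi_{rT'+3d}$.
The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

Two limitations remain.
The density alone cannot control the smallest singular value, since two nodes on the circle have $D=2$ however close they are.
Moreover, the nodes of Theorem~\ref{thm:sharp} have separation $1/N(\Omega)$ for $d\ge2$, so they leave open whether $qN\ge C$ with an absolute constant $C$ implies full rank.
They do show that such a statement cannot be deduced from the bound on $D$ in Theorem~\ref{thm:sep} alone.

\begin{thebibliography}{99}

\bibitem{AnSi} U.~Angehrn and Y.-T.~Siu.
Effective freeness and point separation for adjoint bundles.
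\emph{Invent. Math.}, 122:291--308, 1995.

\bibitem{Ch} M.~Chardin.
Une majoration de la fonction de Hilbert et ses cons\'equences pour l'interpolation alg\'ebrique.
\emph{Bull. Soc. Math. France}, 117:305--318, 1989.

\bibitem{ChPh} M.~Chardin and P.~Philippon.
R\'egularit\'e et interpolation.
\emph{J. Algebraic Geom.}, 8:471--481, 1999.

\bibitem{De} J.-P.~Demailly.
\emph{Complex Analytic and Differential Geometry}.
Online book, Institut Fourier, 2012.

\bibitem{DeKo} J.-P.~Demailly and J.~Koll\'ar.
Semi-continuity of complex singularity exponents and K\"ahler--Einstein metrics on Fano orbifolds.
\emph{Ann. Sci. \'Ecole Norm. Sup.}, 34:525--556, 2001.

\bibitem{DiBa} N.~Diab and D.~Batenkov.
Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem.
arXiv:2610.24670, 2026.

\bibitem{FiNa} S.~Fischler and M.~Nakamaye.
Seshadri constants and interpolation on commutative algebraic groups.
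arXiv:1205.4088, 2012.

\bibitem{FrYo} O.~Friedland and Y.~Yomdin.
Geometry-driven conditioning of multivariate Vandermonde matrices in high-degree regimes.
arXiv:2601.13915, 2026.

\bibitem{Ho} L.~H\"ormander.
\emph{An Introduction to Complex Analysis in Several Variables}.
North-Holland, third edition, 1990.

\bibitem{JoMu} M.~Jonsson and M.~Musta\c{t}\u{a}.
Valuations and asymptotic invariants for sequences of ideals.
\emph{Ann. Inst. Fourier}, 62:2145--2209, 2012.

\bibitem{KaLo} R.~Kannan and L.~Lov\'asz.
Covering minima and lattice-point-free convex bodies.
\emph{Ann. of Math.}, 128:577--602, 1988.

\bibitem{Ko} J.~Koll\'ar.
Singularities of pairs.
In \emph{Algebraic Geometry, Santa Cruz 1995}, Proc. Sympos. Pure Math. 62, pages 221--287. AMS, 1997.

\bibitem{KuMoPeOh} S.~Kunis, H.~M.~M\"oller, T.~Peter, and U.~von~der~Ohe.
Prony's method under an almost sharp multivariate Ingham inequality.
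\emph{J. Fourier Anal. Appl.}, 24:1306--1318, 2018.

\bibitem{KuNaSt} S.~Kunis, D.~Nagel, and A.~Strotmann.
Multivariate Vandermonde matrices with separated nodes on the unit circle are stable.
arXiv:2103.08167, 2021.

\bibitem{Li} W.~Li.
Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry.
arXiv:2407.10313, 2024.

\bibitem{So} M.~Sombra.
Bounds for the Hilbert function of polynomial ideals and for the degrees in the Nullstellensatz.
\emph{J. Pure Appl. Algebra}, 117/118:565--599, 1997.

\bibitem{WaXu} J.~Wang and F.~Xue.
The flatness and subspace flatness conjectures.
arXiv:2612.28987, 2026.

\end{thebibliography}

\end{document}
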